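# Learning Every Stage: Relative Accuracy and Square-Root Regret for Neural Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Zou and Zhang (2026) bound the error of two-layer ReLU critics trained with one SGD step per target copy on a signed-action family of horizon-$H$ MDPs with $d$-dimensional observations and rank $D$. Their sampling error grows with the number of updates, and their bound resolves the first-stage signal only with sample size and width exponential in $H$. We first prove, for the same algorithm on a much larger family, a bound whose sampling error does not accumulate. This lowers the number of episodes needed for small uniform error $\epsilon$ from $\widetilde O(Hd^8/\epsilon^2)$ to $\widetilde O(d^3/\epsilon^2+Hd)$. We then show that, if the TD targets are centered and $d\ge10$, every stage of the signed-action family is learned to small *relative* error $\epsilon$ with polynomial width and $\widetilde O(H^3D^2d^6/\epsilon^2)$ episodes. The dependence on $d,D,\epsilon$ is optimal up to logarithms. Finally, centering improves the regret over $T$ episodes from $\widetilde O(d^3H^{1/3}T^{2/3})$ to $\widetilde O(d\sqrt{T/D}+Dd^5+H)$. The leading term is optimal among methods that explore uniformly and then commit.

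## 1 Introduction

Temporal-difference (TD) learning (Sutton, 1988) fits a critic to targets computed from the critic itself. When reward arrives only at the end of an episode, an early stage can learn only from what the later, partly trained stages pass back to it.

Li et al. (2026) follow this process for finite ReLU networks trained by plain SGD. Their main theorem (their Section 5.3) treats a signed-action family of MDPs. With width $m$, $K\ge H$ updates, $n$ episodes per update and minibatch size $b$, it bounds the uniform error, up to action-independent shifts, by

$$
\exp\Big(-\frac{\lambda_2K}{16H}\Big)+O\bigg(\Big(\frac{dK}H\Big)^{3/2}\sqrt{\frac{H\ell}{\min\{Hn,b\}}}+\Big(\frac{dK}H\Big)^{5/2}\sqrt{\frac\ell m}\bigg),\tag{1.1}
$$

where $\lambda_2\asymp1/d$ and $\ell=\widetilde O(d)$.

In that family, the action contrast at stage $h$ is at most $(2Dd^2)^{-(H-h)}$. Unless $n$ and $m$ are exponential in $H$, a first-stage critic that has learned nothing also satisfies (1.1). This leads to the question we study:

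> *Can neural TD carry a signal through the whole horizon with polynomial resources?*

We make three contributions.

- **Sampling error that does not accumulate.** For the unchanged algorithm, we divide the sampling term of (1.1) by $d\sqrt H(K/H)^{3/2}$ and the width term by $d$. The result allows any finite action set, rewards at every stage and arbitrary quadratic directions (Theorem 5.1).
- **Relative accuracy at every stage.** Subtracting a batch mean from the targets makes the error at each stage proportional to the signal at that stage. For $d\ge10$, polynomial resources then suffice for the whole horizon (Theorem 5.4).
- **Square-root regret and lower bounds.** The centered algorithm has leading regret $\widetilde O(d\sqrt{T/D})$ for every $d\ge4$ (Theorem 5.6). Theorem 5.7 gives lower bounds for both estimation and regret.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, and $e_1$ for the first coordinate vector. The letters $c,C$ denote positive universal constants that may change between lines. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large. The notation $\widetilde O$ hides logarithmic factors.

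## 2 Related Work

**Feature learning under TD.** The closest work is Li et al. (2026). We take from it the model, the algorithm, the tangent-kernel eigenvalues, and the device of comparing each critic with a population recursion driven by its actual targets. Like that paper, we stay near initialization and use standard tangent-kernel perturbation estimates (Jacot et al., 2018; Du et al., 2019). Su and Yang (2019) use polynomial eigenfunctions in a similar way for regression.

**Neural TD and Q-learning convergence.** Cai et al. (2019), Xu and Gu (2020) and Cayci et al. (2021) prove absolute mean-square guarantees in discounted problems. St-Arnaud et al. (2026) describe an infinite-width TD flow. Our bounds hold uniformly over states for the last finite-width iterate, and with centering they scale with the stage signal. The variance summation (B.5) is familiar from least-squares SGD (Bach and Moulines, 2013).

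**Centering.** Removing a constant from Bellman targets is an established idea. It underlies relative value iteration and its learning versions (Abounadi et al., 2001; Devraj and Meyn, 2020; Sakha et al., 2026). Naik et al. (2024) observe that errors in a large offset can mask differences between actions. What we add is a finite-sample, finite-width guarantee at the scale of an exponentially small contrast.

**Exploration and policy guarantees.** Optimistic least squares gives square-root regret when a linear feature map is supplied (Jin et al., 2020), but does not describe SGD on a network. Margin conditions turn estimation error into second-order decision loss (Audibert and Tsybakov, 2007; Farahmand, 2011). Li et al. (2026) prove such an inequality for special quadratic forms, with the stage signal in the denominator. Our stagewise error bounds offset that denominator uniformly in $H$.

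## 3 Preliminaries

### 3.1 Episodic Markov Decision Processes

There are $H\ge2$ stages and $A\ge2$ actions. States lie on the sphere of radius $\sqrt d$ in $\mathbb R^d$, $d\ge2$, with uniform law $\mu$. Each episode starts from $\mu$. Let $\nu$ be the product of $\mu$ and the uniform law on actions. The norm $\|\cdot\|_p$ is taken under $\nu$, or under $\mu$ for functions of the state alone.

The optimal values satisfy $Q_h^\star=r_h+P_hV_{h+1}^\star$ and $V_h^\star=\max_aQ_h^\star$. Every quantity with stage index $H+1$ is zero. If episode $i$ uses a policy with expected return $J(\pi_i)$, then $\operatorname{Reg}_T=\sum_{i\le T}(J^\star-J(\pi_i))$.

### 3.2 Data Model

Let $D\ge2$. At each stage, let $E_{h,1},\dots,E_{h,D-1}$ be unknown orthonormal trace-free symmetric matrices, and put $g_h(x)=(x^\top E_{h,k}x/d)_{k<D}$. The spherical moment formulas give

$$
|g_h|\le1,\qquad \mathbb E_\mu g_h=0,\qquad \mathbb E_\mu g_hg_h^\top=s^2I,\qquad s^2:=\frac2{d(d+2)}.
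$$

The **general family** has

$$
P_h(dx'\mid x,a)=\Big[1+\tfrac1D(M_{h,a}g_h(x))^\top g_{h+1}(x')\Big]\mu(dx'),\qquad r_h(x,a)=\bar r_h+x^\top R_{h,a}x\in[0,r_h^{\max}].
$$

Here $\|M_{h,a}\|_{\rm op}\le1$, each $R_{h,a}$ is trace-free and symmetric, and $\sum_hr_h^{\max}\le1$. This contains the full model in Section 3.2 of Li et al. (2026). Under uniform actions, every stage has state-action law $\nu$, since $\mathbb E_\mu g_h=0$.

Put $P_h^\circ V=P_hV-\mathbb E_\mu V$. For each action, this is a trace-free quadratic. Since $|\mathbb E_\mu[g_{h+1}V]|\le s\|V\|_2$ and $s\le1/2$,

$$
\|P_h^\circ V\|_\infty\le\tfrac14\|V-\gamma\|_\infty\quad\text{for every constant }\gamma.\tag{3.1}
$$

We write $Q_h^\star=c_h^\star+u_h^\star$, where $c_h^\star=\bar r_h+\mathbb E_\mu V_{h+1}^\star\in[0,1]$ and $u_h^\star=r_h-\bar r_h+P_h^\circ V_{h+1}^\star$.

The **signed family**, for which (1.1) was proved, has $d\ge4$, actions $\pm1$ and $M_{h,a}=aI/4$. Its only nonzero reward is $r_H=\frac12+ag_{H,1}/(8D)$. The matrix $E_{1,1}$ is arbitrary. For $h\ge2$,

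$$
g_{h,1}(x)=\frac{(o_h^\top x)^2-1}{\sqrt{d(d-1)}}
$$

for an unknown unit vector $o_h$; we call such a coordinate *axial*. Let $\kappa=\mathbb E_\mu[g_{H,1}|g_{H,1}|]$. Then (Li et al., 2026; see also Lemma B.4)

$$
u_h^\star(x,a)=\beta_h\,a\,g_{h,1}(x),\qquad \beta_h=\frac{\rho^{H-h}}{8D},\qquad \rho=\frac\kappa{4D}\asymp\frac1{Dd^2}.
$$

### 3.3 Neural Critic

Each stage has its own network

$$
Q_\theta(x,a)=\mathsf b_a+\frac1{\sqrt m}\sum_{i=1}^mU_{a,i}(w_i^\top x)_+,
$$

with $m$ even and all parameters trained. For $i\le m/2$, the $w_i$ are initialized as independent uniform unit vectors and the $U_{a,i}$ as independent signs. We set $w_{i+m/2}=w_i$, $U_{a,i+m/2}=-U_{a,i}$ and $\mathsf b=0$, so the initial output is zero. The ReLU derivative at zero is taken to be zero.

## 4 Temporal Difference Learning

Let $Q_{h,j}$ be the stage-$h$ critic after update $j$, and let $\widehat V_{h,j}=\max_aQ_{h+1,j-1}(\cdot,a)$.

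**Algorithm 1.** For $j=1,\dots,K$:

1. Collect $n$ fresh episodes with uniformly random actions.
2. For the stage-$h$ record $(X_i,A_i,R_i,X_i')$ of episode $i$, put $Y_i=R_i+\widehat V_{h,j}(X_i')$. Its target is
$$
\widetilde Y_i=Y_i\quad\textbf{(plain)}\qquad\text{or}\qquad\widetilde Y_i=Y_i-\frac1{n-1}\sum_{k\ne i}Y_k\quad\textbf{(centered)}.
$$
The sum runs over records of the same stage.
3. Draw $b$ of the $Hn$ records uniformly with replacement. Holding the targets fixed, take one gradient step of size $1/2$ on the loss $\frac1{2b}\sum(Q(X_i,A_i)-\widetilde Y_i)^2$.

In all remaining episodes, act greedily with respect to $(Q_{h,K})_h$.

The plain version is exactly the algorithm of Li et al. (2026). In the centered version we take $n$ even.

## 5 Theoretical Analysis

Fix $\delta\in(0,1)$ and any $L\ge C\log(AHKmd/\delta)$. Put

$$
N=\min\{Hn,b\},\qquad t=1+\frac KH,\qquad \ell=L+d\log(md)\le2dL,
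$$

$$
W=d^{3/2}t^{5/2}\sqrt{\frac\ell m},\qquad \mathcal E=\sqrt{\frac{d\ell}N}+W,\qquad \lambda_2=\frac{(\mathbb E_\mu|x_1|)^2}{2(d+1)}\in\Big[\frac1{6(d+1)},\frac1{2(d+1)}\Big].
$$

### 5.1 Prediction without Accumulated Sampling Error

Define $S_h=\sum_{k\ge h}2^{h-k}r_k^{\max}$, so that $S_h\le1$ and $\sum_hS_h\le2$.

**Theorem 5.1 (Coupled TD updates on the general family).** Let

$$
\mathsf e=\exp\Big(-\frac{\lambda_2K}{8AH}\Big)+C\mathcal E.
$$

Each of the following holds with probability at least $1-\delta$.

**(a)** With plain targets and $\min\{H,t\}\,\mathcal E\le c$, there are constants $|\gamma_h|\le6$ such that
$$
\max_h\|Q_{h,K}+\gamma_h-Q_h^\star\|_\infty\le\mathsf e.
$$
If also $K\ge12AH^2$, then $\max_h\|Q_{h,K}-Q_h^\star\|_\infty\le4H\mathsf e$, with no shift.

**(b)** With centered targets and $\mathcal E\le c$, every stage satisfies $\|Q_{h,K}+c_h^\star-Q_h^\star\|_\infty\le S_h\mathsf e$.

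**Remark 5.2 (Comparison with (1.1)).** For $A=2$, part (a) has the same transient as (1.1), and its sampling term depends on $K$ only logarithmically. Up to constants, its hypothesis is weaker than that of Li et al. (2026), who require $t$ times their larger error term to be small. For $\epsilon\le1/d$, accuracy $\epsilon$ now takes $\widetilde O(d^3/\epsilon^2+Hd)$ episodes, whereas (1.1) requires $\widetilde O(Hd^8/\epsilon^2)$. In part (b), the errors of all stages sum to at most $2\mathsf e$.

### 5.2 Relative Accuracy at Every Stage

**Condition 5.3 (Budget at level $\alpha\in(0,1/2]$).**
$$
N\ge\frac{CD^2d^5L}{\alpha^2},\qquad m\ge\frac{CD^2d^8t^5L}{\alpha^2}.
$$

**Theorem 5.4 (Learning the whole horizon).** Consider the signed family with centered targets. Let $\Lambda=1$ if $d\ge10$, and $\Lambda=3$ if $4\le d\le9$. Suppose that

$$
0<\epsilon\le\frac c{(dH)^2},\qquad K\ge\frac{8H}{\lambda_2}\Big(H+\log\frac3\epsilon\Big),
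$$

and that Condition 5.3 holds with $\alpha=\epsilon/(90H\Lambda^H)$. With probability at least $1-\delta$, for every $h\le H$,

$$
\|Q_{h,K}+c_h^\star-Q_h^\star\|_\infty\le\epsilon\beta_h,\qquad \|Q_{h,K}+c_h^\star-Q_h^\star\|_2\le\epsilon\|u_h^\star\|_2.
$$

**Remark 5.5 (From exponential to polynomial).** For $d\ge10$ and $b=Hn$, the theorem uses $\widetilde O(dH^2)$ updates, $\widetilde O(H^3D^2d^6/\epsilon^2)$ episodes and width $\widetilde O(H^7D^2d^{13}/\epsilon^2)$. To reach the same accuracy through (1.1), both $n$ and $m$ must be at least of order $(2Dd^2)^{2(H-1)}$. For $4\le d\le9$, our budget retains a factor $9^H$.

### 5.3 Regret Analysis

**Theorem 5.6 (Regret).** Consider the signed family with any $d\ge4$. Take $L=C\log(dHT/\delta)$, $K=\lceil16HL/\lambda_2\rceil$ and $b=Hn$. Each of the following holds with probability at least $1-\delta$.

**(a)** Let $N_*=\max\{(DdT)^{2/3},Cd^4L^3\}$. With plain targets, $n=\lceil N_*/H\rceil$ and $m=2\lceil d^2t^5N_*\rceil$,
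$$
\operatorname{Reg}_T=\widetilde O\big(D^{-1/3}(dT)^{2/3}+d^4+H\big).
$$

**(b)** Let $\alpha=\min\{1/2,(D^3d^8/T)^{1/4}\}$. With centered targets and the smallest even $n,m$ satisfying Condition 5.3,
$$
\operatorname{Reg}_T=\widetilde O\big(d\sqrt{T/D}+Dd^5+H\big).
$$

The earlier bound $\widetilde O(d^3H^{1/3}T^{2/3})$ is below $T$ only when $T\ge Hd^9$. Both parts improve on it throughout that range. Our widths have higher powers of $d$ than the earlier width. In part (b), the width grows as $\sqrt T$ rather than $T^{2/3}$.

### 5.4 Lower Bounds

**Theorem 5.7.** Fix $d\ge4$ and $2\le D\le d(d+1)/2$, and consider the signed family.

**(a)** Let $H\ge2$ and $\epsilon\le1/6$. Suppose that an algorithm uses $T_0$ episodes, with arbitrary adaptive exploration, and returns $\widehat Q$. If on every instance
$$
\inf_\gamma\|\widehat Q+\gamma-Q_1^\star\|_2\le\epsilon\|u_1^\star\|_2
$$
with probability at least $1/2$, then $T_0\ge cD^2d^6/\epsilon^2$.

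**(b)** Let $H=2$ and $T\ge D^3d^8$. Suppose that an algorithm acts uniformly for a predetermined number of episodes and then commits to a policy. On some instance, $\operatorname{Reg}_T\ge cd\sqrt{T/D}$ with probability at least $1/2$.

## 6 Conclusion

On quadratic MDPs, the sampling noise of neural TD does not build up over training. With centered targets and $d\ge10$, a network of polynomial width learns the exponentially small contrast at every stage of the signed family. Centering also gives the optimal leading regret for uniform exploration followed by commitment.

The analysis stays near initialization, and its width term grows with $K$. We have not determined the optimal power of $H$ in Theorem 5.4. Nor have we settled whether polynomial resources suffice with plain targets or with $d\le9$.

## Appendix A. Proof Sketch of Theorem 5.4

**Tracking at the scale of the targets.** We unroll SGD in parameter space around its initial covariance. Noise enters each direction at the rate at which that direction is damped, so its total variance is bounded independently of $K$. All tracking errors are proportional to the size of the targets. With centering, that size is the signal of the next stage.

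**Propagation across stages.** A Lipschitz bound for the greedy backup would lose a constant factor in relative error at each stage. We diagonalize its derivative exactly. After normalization, two eigenvalues equal one, and the third has modulus at most one when $d\ge10$. Relative errors therefore add across stages instead of multiplying.

**The moving front.** This linearization applies only while the error is small compared with the part of the signal that has already arrived. That part is a binomial tail probability. We bound the error by a shifted binomial tail, so the linearization is valid from the first update.

## Appendix B. Formal Proofs

### B.1 Technical Lemmas

Let $\mathcal K$ be the integral operator on $L^2(\nu)$ whose kernel is the expectation, over the initialization, of $\langle\nabla_\theta Q(x,a),\nabla_\theta Q(x',a')\rangle$.

**Lemma B.1 (Li et al., 2026, Appendix B.1, eigenvalues of the initial TD operators).** The operator $\mathcal K$ multiplies constants by $\lambda_0/A$, where $\lambda_0=1+(\mathbb E_\mu|x_1|)^2/2\in[1,3/2]$. It multiplies each function $x^\top C_ax$, with $C_a$ trace-free and symmetric, by $\lambda_2/A$.

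Let $\mathscr H_{j-1}$ contain the initializations and everything before batch $j$, and write $\mathbb E_{j-1}$ for the corresponding conditional expectation. Given $\mathscr H_{j-1}$, the stage-$h$ pairs $(Z_i,Y_i)$ are i.i.d., with $Z_i=(X_i,A_i)\sim\nu$. Put $Y^\circ=Y_1$ for plain targets and $Y^\circ=Y_1-Y_2$ for centered targets. Let $f_{h,j}=\mathbb E_{j-1}[Y^\circ\mid Z_1=\cdot\,]$.

With $\eta=1/(2H)$, define the reference and its tracking error by

$$
q_{h,0}=0,\qquad q_{h,j}=q_{h,j-1}+\eta\mathcal K(f_{h,j}-q_{h,j-1}),\qquad z_{h,j}=Q_{h,j}-q_{h,j}.
$$

Put $\omega=\eta\lambda_2/A$ and $\omega_0=\eta\lambda_0/A$. By Lemma B.1, $q_{h,j}=c_{h,j}+u_{h,j}$, where

$$
u_{h,j}=(1-\omega)u_{h,j-1}+\omega\,(r_h-\bar r_h+P_h^\circ\widehat V_{h,j}).\tag{B.1}
$$

For centered targets $c_{h,j}=0$. For plain targets,

$$
c_{h,j}=(1-\omega_0)c_{h,j-1}+\omega_0\,(\bar r_h+\mathbb E_\mu\widehat V_{h,j}).\tag{B.2}
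$$

**Lemma B.2 (Collection and replay noise).** Fix $h$, and let $\phi_j$ be $\mathscr H_{j-1}$-measurable functions of $(x,a)$. Put

$$
G_j=\frac1{2b}\sum_i\phi_j(Z_i)\big(\widetilde Y_i-Q_{h,j-1}(Z_i)\big),\qquad \xi_j=\phi_j(Z_1)\big(Y^\circ-Q_{h,j-1}(Z_1)\big),
$$

where the sum runs over the stage-$h$ draws of minibatch $j$. Then $\mathbb E_{j-1}G_j=\eta\mathbb E_{j-1}\xi_j$. Suppose that almost surely $|\xi_j|\le M$ and $\eta\sum_j\mathbb E_{j-1}\xi_j^2\le\mathsf v$. Then, given $\mathscr H_0$, with probability at least $1-2e^{-y}$,

$$
\Big|\sum_j(G_j-\mathbb E_{j-1}G_j)\Big|\le C\Big(\sqrt{\frac{\mathsf vy}N}+\frac{My}N\Big).
$$

Call update $j$ *$(B,\sigma)$-admissible* at stage $h$ if, given $\mathscr H_{j-1}$, almost surely $|Y^\circ|\le B$ and $\mathbb E_{j-1}[(Y^\circ)^2\mid Z_1]\le\sigma^2$.

**Lemma B.3 (Tracking).** Fix $h$, $k\le K$ and deterministic $0\le\sigma\le\min\{B,13\}$. Put

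$$
\mathcal E_p=\sigma\sqrt{\frac{dp}N}+\frac{Bdp}N+\sigma W,
$$

and assume $\mathcal E_\ell\le c\sigma$. Outside an event of probability $\delta/(HK)$, the following holds. If updates $1,\dots,k$ are $(B,\sigma)$-admissible at stage $h$, then

$$
\|z_{h,j}\|_\infty\le C\mathcal E_\ell,\qquad\|z_{h,j}\|_L\le C\mathcal E_L\qquad(j\le k).
$$

**Lemma B.4 (Stability of the greedy backup).** In the signed family, $s^2/3\le\kappa\le s^2$. For $h\ge2$, the map $F_h(v)=\kappa^{-1}\mathbb E_\mu[g_h|v^\top g_h|]$ is $3$-Lipschitz, and $F_h(pe_1)=pe_1$ for $p\ge0$. If $d\ge10$ and $p>0$, then

$$
|F_h(pe_1+w)-pe_1|\le|w|+C_1d\,|w|^2/p
$$

for a universal constant $C_1\ge1$.

For the signed family with centered targets, write $q_{h,j}=a\,v_{h,j}^\top g_h$ and define $\|z\|_*=\max\{\|z\|_\infty,\|z\|_L/s\}$. The continuation $\widehat V_{h,j}$ differs from $|v_{h+1,j-1}^\top g_{h+1}|$ by at most $\max_a|z_{h+1,j-1}|$, whose $L^2$ norm is at most $\sqrt2\,s\|z_{h+1,j-1}\|_*$. Hence (B.1) gives $v_{H,j}=(1-(1-\omega)^j)\beta_He_1$ and, for $h<H$,

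$$
v_{h,j}=(1-\omega)v_{h,j-1}+\omega\rho\,\big[F_{h+1}(v_{h+1,j-1})+\iota_{h,j}\big],\qquad|\iota_{h,j}|\le5\|z_{h+1,j-1}\|_*.\tag{B.3}
$$

**Lemma B.5 (Transfer of scale).** Consider the signed family with centered targets under Condition 5.3. Fix deterministic numbers $\tau_{h,k}\in[0,1]$. With probability at least $1-\delta$, the following hold for all $k\le K$.

1. $\|z_{H,k}\|_*\le\alpha\rho\beta_H/s\le\alpha\beta_H$.
2. For each $h<H$: if $\max\{|v_{h+1,j}|,\|z_{h+1,j}\|_*\}\le\tau_{h,k}$ for all $j<k$, then $\|z_{h,k}\|_*\le\alpha\rho\,\tau_{h,k}$.

**Lemma B.6 (Quadratic forms).** Let $E$ be trace-free and symmetric, with $|E|=1$. For $p\ge2$ and $u\ge0$,

$$
\|x^\top Ex\|_p\le Cp,\qquad\mu\{|x^\top Ex|\le u\}\le CL^{5/2}(u+e^{-L}).
$$

### B.2 Proofs of the Main Results

#### Proof of Theorem 5.1

Let $\tau_h=1$ in case (a) and $\tau_h=S_h$ in case (b). In both cases, $S_h\le\tau_h$ and $\tau_{h+1}\le2\tau_h$. Work on the events of Lemma B.3 for all stages, with $k=K$ and $B=\sigma=13\tau_h$. Its uniform bound is at most $\Xi\tau_h$, where $\Xi=C\mathcal E$. By hypothesis $\Xi\le1$, and in case (a) $\Xi\min\{H,t\}\le1$.

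**Step 1: all updates are admissible.** We prove $\max_j\|z_{h,j}\|_\infty\le\Xi\tau_h$ by backward induction on $h$. Assume it for all later stages. By (B.1) and (3.1), for $k\ge h$,

$$
\|u_{k,j}\|_\infty\le S_k+\Xi\tau_k,
$$

because $r_k^{\max}+\frac14(S_{k+1}+2\Xi\tau_{k+1})\le S_k+\Xi\tau_k$.

In case (b), it follows that $\|\widehat V_{h,j}\|_\infty\le3S_{h+1}\le6S_h$. Thus $|Y^\circ|\le13S_h$.

In case (a), $|\mathbb E_\mu\widehat V_{k,j}-c_{k+1,j-1}|\le S_{k+1}+2\Xi$ for $h\le k<H$. Induction in (B.2), carried out for each term of the minimum, gives

$$
|c_{k,j}|\le\sum_{i\ge k}(r_i^{\max}+S_{i+1})+2\Xi\min\{H-k,\omega_0j\}\le5.
$$

Hence $|Y^\circ|\le9$. In both cases, Lemma B.3 completes the induction.

**Step 2: contraction.** Equation (3.1) gives $\|u_h^\star\|_\infty\le S_h$. For $a_{h,j}=\|u_{h,j}-u_h^\star\|_\infty$, it also gives

$$
a_{h,j}\le(1-\omega)a_{h,j-1}+\frac\omega4\,(a_{h+1,j-1}+\Xi\tau_{h+1}).
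$$

By induction on $j$, $a_{h,j}\le\tau_h[(1-\omega/2)^j+\Xi]$. Put $\gamma_{h,j}=c_h^\star-c_{h,j}$, so that $|\gamma_{h,j}|\le6$. For all $j\ge K/2$,

$$
\|Q_{h,j}+\gamma_{h,j}-Q_h^\star\|_\infty\le\tau_h(e^{-\omega K/4}+2\Xi)\le\tau_h\mathsf e.
$$

This proves (b) and the first claim of (a).

**Step 3: the shifts.** Let $j_0=\lceil K/2\rceil$. For $j>j_0$ and $h<H$, equation (B.2) gives

$$
|\gamma_{h,j}|\le(1-\omega_0)|\gamma_{h,j-1}|+\omega_0(|\gamma_{h+1,j-1}|+\mathsf e).
$$

Also $\gamma_{H,j}=(1-\omega_0)\gamma_{H,j-1}$. By induction,

$$
|\gamma_{h,j}|\le(H-h)\mathsf e+6\cdot2^{H-h}(1-\omega_0/2)^{j-j_0}.
$$

If $K\ge12AH^2$, then $2^He^{-K/(12AH)}\le e^{-K/(48AH)}\le\mathsf e$, since $\lambda_2\le1/6$. The unshifted error is therefore at most $(H+6)\mathsf e\le4H\mathsf e$. ∎

#### Proof of Theorem 5.4

Index stages by their depth $k=H-h+1$, and put $v_j^k=v_{h,j}/\beta_h$ and $z_j^k=z_{h,j}/\beta_h$. Define

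$$
p_{k,j}=\mathbb P\{\operatorname{Bin}(j,\omega)\ge k\},\qquad \bar p_{k,j}=p_{k-1,j-1}\quad(j\ge1),\qquad\bar p_{k,0}=0.
$$

Then $p_{k,j}=(1-\omega)p_{k,j-1}+\omega p_{k-1,j-1}$, so $\bar p_{k,j}\le p_{k,j}/\omega$. For $k\ge2$, the array $\bar p$ obeys the same recursion.

Set $\epsilon_1=0$ and $\epsilon_k=\Lambda(1+1/H)\epsilon_{k-1}+10\alpha$. Then $\epsilon_k\le30H\Lambda^H\alpha=\epsilon/3$. Since $\omega\ge1/(30dH)$ and $\epsilon\le c/(dH)^2$,

$$
\alpha\le\omega,\qquad C_1d\,\epsilon_k/\omega\le1/H.
$$

Work on the event of Lemma B.5 with $\tau_{h,j}=2\beta_{h+1}\bar p_{k,j}$. We claim that, for all $k\le H$ and $j\le K$,

$$
|v_j^k-p_{k,j}e_1|\le\epsilon_k\bar p_{k,j},\qquad\|z_j^k\|_*\le2\alpha\bar p_{k,j}.\tag{B.4}
$$

For $k=1$, we have $v_j^1=p_{1,j}e_1$, and Lemma B.5(1) gives the second bound.

Assume (B.4) at depth $k-1$. For $i<j$,

$$
\max\{|v_i^{k-1}|,\|z_i^{k-1}\|_*\}\le2p_{k-1,i}\le2\bar p_{k,j}.
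$$

Lemma B.5(2) therefore gives the second bound at depth $k$.

Next, divide (B.3) by $\beta_h=\rho\beta_{h+1}$. By Lemma B.4, the normalized bracket differs from $p_{k-1,j-1}e_1$ by at most

$$
\Big[\Lambda\epsilon_{k-1}\Big(1+\frac{C_1d\,\epsilon_{k-1}}\omega\Big)+10\alpha\Big]\bar p_{k-1,j-1}\le\epsilon_k\bar p_{k-1,j-1}.
$$

For $d\le9$, this uses only the Lipschitz bound. If $p_{k-1,j-1}=0$, the bracket vanishes by (B.4). Induction on $j$, with the recursions for $p$ and $\bar p$, now proves the first bound at depth $k$.

Finally,

$$
1-p_{k,K}\le2^H\,\mathbb E\,2^{-\operatorname{Bin}(K,\omega)}=2^H(1-\omega/2)^K\le\epsilon/3.
$$

Thus $|v_{h,K}-\beta_he_1|\le2\epsilon\beta_h/3$ and $\|z_{h,K}\|_*\le\epsilon\beta_h/3$. Both conclusions follow from $|g_h|\le1$ and $\|w^\top g_h\|_2=s|w|$. ∎

#### Proof of Theorem 5.6

Both $K$ and $m$ are polynomial in $d,H,T,L$, so the choice of $L$ meets the requirement of Section 5. Also $t\le CdL$, $e^{-\omega K/4}\le e^{-L}$ and $\rho\le1/96$.

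Telescoping the Bellman equation gives

$$
J^\star-J(\pi)=\sum_h\mathbb E_\pi\big[V_h^\star(X_h)-Q_h^\star(X_h,A_h)\big].
$$

A wrong action at stage $h$ costs $2\beta_h|g_{h,1}|$. A uniform episode therefore costs at most $s\sum_h\beta_h\le1/(Dd)$, and exploration costs $\widetilde O(Hn/D)$ in total. This also bounds the regret if $Kn>T$.

**(a)** The parameters give $\mathcal E\le Cd\sqrt{L/N_*}$ and $t\mathcal E\le c$. By Theorem 5.1(a), the greedy policy loses at most

$$
2\sum_h\min\{\mathsf e,\beta_h\}=\widetilde O(d/\sqrt{N_*})
$$

per episode, because the $\beta_h$ are geometric. The regret is $\widetilde O((N_*+H)/D+Td/\sqrt{N_*})$, which is the claimed bound.

**(b)** Apply Lemma B.5 with $\tau_{h,k}=\tau_{h+1}$, where $\tau_h=\beta_H(6\rho)^{H-h}$. Since $3+5\alpha\le6$, backward induction with (B.3) gives

$$
|v_{h,j}|\le\tau_h,\qquad\|z_{h,j}\|_*\le\alpha\tau_h.
$$

Put $y_{h,j}=|v_{h,j}-\beta_he_1|/\tau_h$. Then $y_{H,j}=(1-\omega)^j$ and, for $h<H$,

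$$
y_{h,j}\le(1-\omega)y_{h,j-1}+\frac\omega6(3y_{h+1,j-1}+5\alpha).
$$

Hence $y_{h,K}\le(1-\omega/2)^K+2\alpha$. Using $e^{-L}\le\alpha\rho$ and Lemmas B.5 and B.6, we obtain $\|Q_{h,K}-u_h^\star\|_L\le\mathsf e_h$, where

$$
\mathsf e_h=CL\alpha s\tau_h\quad(h<H),\qquad\mathsf e_H=CL\alpha\rho\beta_H.
$$

By Markov's inequality, $\max_a|Q_{h,K}-u_h^\star|\le3\mathsf e_h$ outside a set of $\mu$-measure $2e^{-L}$. Outside that set, a greedy mistake requires $\beta_h|g_{h,1}|\le3\mathsf e_h$ and costs at most $6\mathsf e_h$. Under any policy, state densities are at most $9/8$. Lemma B.6 therefore bounds the stage-$h$ loss by

$$
CL^{5/2}\Big[\frac{d\,\mathsf e_h^2}{\beta_h}+(\mathsf e_h+\beta_h)e^{-L}\Big].
$$

Now $\tau_h^2/\beta_h=\beta_H(36\rho)^{H-h}$ and $36\rho\le3/8$. It follows that

$$
\sum_h\frac{d\,\mathsf e_h^2}{\beta_h}\le CL^2\alpha^2d\beta_H(\rho^2+s^2\rho)\le\frac{CL^2\alpha^2}{D^2d^3}.
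$$

The terms with $e^{-L}$ contribute $\widetilde O(1)$ over $T$ episodes. Thus

$$
\operatorname{Reg}_T=\widetilde O\Big(\frac{Dd^5}{\alpha^2}+H+\frac{T\alpha^2}{D^2d^3}\Big).
$$

Substituting $\alpha$ finishes the proof. ∎

#### Proof of Theorem 5.7

**Step 1: a family of instances.** Fix a base instance in which $g_{1,1}$ is axial, with axis $o$. The trace-free symmetric matrices $\Gamma$ with $\Gamma o=0$ are orthogonal to $E_{1,1}$. They form a space of dimension $p=d(d-1)/2-1$. Its unit sphere contains a $1/2$-separated set $\mathcal G$ of size at least $2^{p-1}$: pack the unit ball of dimension $p-1$ and lift to a hemisphere. Note that $p-1\ge d^2/4\ge4$.

Fix $\varphi\in(0,1]$. For $\Gamma\in\mathcal G$, rotate the stage-one basis by the angle $\varphi$ in the plane spanned by $E_{1,1}$ and $\Gamma$. The result is a signed instance with

$$
E_{1,1}^\Gamma=E_{1,1}\cos\varphi+\Gamma\sin\varphi,\qquad\sum_k|E_{1,k}^\Gamma-E_{1,k}|^2\le2\varphi^2.
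$$

Only the first transition differs from the base instance. Its density is at least $7/8$, and $X_1\sim\mu$. Bounding relative entropy by $\chi^2$, each episode contributes at most

$$
\frac87\cdot\frac{s^2}{16D^2}\,\mathbb E_\mu|g_1^\Gamma-g_1|^2\le\frac{s^4\varphi^2}{7D^2},
$$

whatever action is taken. By the chain rule and Fano's inequality, if $T_0\varphi^2\le D^2d^6/20$, then every test for $\Gamma$ based on $T_0$ episodes errs with probability greater than $1/2$ on some instance.

**Step 2: estimation.** Take $\varphi=6\epsilon$. The functions $u_1^\star$ of distinct instances are at $L^2$ distance at least $\frac12s\beta_1\sin\varphi>2\epsilon s\beta_1$. Choosing the one nearest to $\widehat Q-\mathbb E_\nu\widehat Q$ identifies $\Gamma$ whenever the algorithm succeeds. This proves (a).

**Step 3: no policy suits two instances.** Write $x=yo+\sqrt{d-y^2}\,\xi$, where $\xi$ is a uniform unit vector in $o^\perp$, independent of $y$. Then

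$$
d\,g_{1,1}^\Gamma(x)=\Big(1-\frac{y^2}d\Big)\cos\varphi\,\big[\Theta+G_\Gamma\tan\varphi\big],\qquad
\Theta=\sqrt{\frac d{d-1}}\,\frac{y^2-1}{1-y^2/d},\qquad G_\Gamma=d\,\xi^\top\Gamma\xi.
$$

If $|\Theta|\le1/2$, then $y^2\in[1/2,3/2]$. In that range, the density of $y$ is at least $c$, and $\Theta$ has bounded derivative. So $\Theta$ has density at least $c$ on $[-1/2,1/2]$.

For $\Gamma\ne\Gamma'$, the two losses of any policy sum to at least

$$
2\beta_1\,\mathbb E_\mu\Big[\min\{|g_{1,1}^\Gamma|,|g_{1,1}^{\Gamma'}|\}\,\mathbf 1\{g_{1,1}^\Gamma g_{1,1}^{\Gamma'}<0\}\Big].
$$

Given $\xi$, integrate $\Theta$ between the two zeros. This gives the lower bound

$$
\frac{c\beta_1\varphi^2}d\,\mathbb E\Big[(G_\Gamma-G_{\Gamma'})^2\,\mathbf 1\big\{\max(|G_\Gamma|,|G_{\Gamma'}|)\tan\varphi\le\tfrac12\big\}\Big].
$$

We have $\mathbb E(G_\Gamma-G_{\Gamma'})^2\ge1/2$, and fourth moments are bounded by Lemma B.6 in dimension $d-1$. By Cauchy–Schwarz and Markov's inequality, the last expectation is at least $1/4$ for $\varphi\le\varphi_0$, where $\varphi_0$ is universal. For $H=2$, a policy therefore has loss below $c\varphi^2/(D^2d^3)$ on at most one instance.

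**Step 4: regret.** Put $T_*=d^2\sqrt{DT}$, so that $D^2d^6\le T_*\le T/2$. A uniform episode costs at least $\beta_H\mathbb E_\mu|g_{H,1}|\ge c/(Dd)$. Exploring for at least $T_*$ episodes thus costs at least $cd\sqrt{T/D}$.

Otherwise, take $\varphi^2=\min\{1/20,\varphi_0^2\}D^2d^6/T_*$. By Steps 1 and 3, on some instance the committed policy loses at least $cd^3/T_*$ per episode, with probability at least $1/2$. It is played at least $T/2$ times, which proves (b). ∎

### B.3 Proofs of the Technical Lemmas

#### Proof of Lemma B.2

Condition on $\mathscr H_{j-1}$ and omit the index $j$. A centered target is the average of $Y_i-Y_{\pi(i)}$ over all perfect matchings $\pi$ of the $n$ episodes. The variable $G$ is affine in the targets. By Jensen's inequality, it suffices to bound its moment generating function for one fixed matching.

In both versions, we may therefore assume that the $n$ record contributions $\xi^{(i)}$ have the law of $\xi$ and form independent blocks of size at most two. In particular, $\mathbb EG=\eta\mathbb E\xi$.

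Let $|\lambda|\le N/(2M)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E[e^{\lambda G}\mid\text{buffer}]=\Big(1+\frac1{Hn}\sum_i(e^{\lambda\xi^{(i)}/(2b)}-1)\Big)^b\le\exp\sum_i\psi_i,\qquad
\psi_i=\frac{\lambda\xi^{(i)}}{2Hn}+\frac{(\lambda\xi^{(i)})^2}{4bHn}.
$$

Here $|\psi_i|\le|\lambda\xi^{(i)}|/(Hn)\le1/2$. Applying the same inequality to each block gives

$$
\log\mathbb Ee^{\lambda(G-\mathbb EG)}\le\lambda^2\mathbb E\xi^2\Big(\frac1{4bH}+\frac2{H^2n}\Big)\le\frac{5\eta\lambda^2\mathbb E\xi^2}N.
$$

These conditional bounds define an exponential supermartingale. Markov's inequality and optimization over $\lambda$ give the claim. ∎

#### Proof of Lemma B.3

If $\sigma=0$, admissible targets vanish and the network does not move. Assume $\sigma>0$ and omit the stage index. Let

$$
\Phi_j=\nabla_\theta Q_{\theta_j},\qquad\Sigma=\mathbb E_\nu\Phi_0\Phi_0^\top,\qquad\mathsf r=C_2\sigma t/\sqrt m,
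$$

where $C_2$ is fixed in Step 2. Since $W\le c$, we may assume $dt\,\mathsf r\le1/2$.

Call update $j$ *active* if, for every $i\le j$:

- update $i$ is admissible;
- $\|z_{i-1}\|_\infty\le\sigma$;
- at time $i-1$, every hidden row and head entry is within $\mathsf r$ of its initial value.

This event is $\mathscr H_{j-1}$-measurable. In each use of Lemma B.2, we set $\phi_j=0$ on inactive updates.

On an active update, $\|f_j\|_\infty\le\sigma$. Treating constants and quadratics separately gives $\|q_i\|_\infty\le3\sigma$ for $i\le j$. The residual $Y^\circ-Q_{j-1}(Z_1)$ is therefore bounded by $5B$, and its second moment given $Z_1$ is at most $25\sigma^2$. Also $|\Phi_{j-1}|\le3\sqrt d$.

**Step 1: initialization.** With probability at least $1-Ce^{-L}$, two bounds hold. The kernel $\Phi_0^\top\Phi_0$ is uniformly within $Cd\sqrt{\ell/m}$ of its mean, and

$$
\sup_x\frac1m\#\{i:|w_i^\top x|\le\mathsf r\sqrt d\}\le C\big(\mathsf r\sqrt d+\sqrt{\ell/m}\big).
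$$

Indeed, each random quantity here is an average over $m/2$ independent pairs. Strips and products of gates are intersections of two halfspaces in $w$, so the VC inequality applies to them, after splitting by the sign of $U_{a,i}U_{a',i}$. A strip $\{|w^\top x|\le u\}$ has probability at most $Cu$. The products $(w^\top x)_+(w^\top x')_+$ lie in $[0,d]$ and are $\sqrt d$-Lipschitz in each argument, so Hoeffding's inequality on a $1/m$-net controls them.

**Step 2: movement of a neuron.** Let $\mathbf a$ be a unit vector supported on one hidden row or one head entry. On active updates, $\phi_j=\mathbf a^\top\Phi_{j-1}$ satisfies $\|\phi_j\|_2\le2/\sqrt m$ and $\|\phi_j\|_\infty\le2\sqrt{d/m}$.

The conditional mean increments along $\mathbf a$ sum to at most $10\sigma t/\sqrt m$. By Lemma B.2 with $y=C\ell$, the martingale part is at most $C\sqrt t\,\mathcal E_\ell/\sqrt m\le C\sigma t/\sqrt m$.

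Take a union bound over times, head entries and a $1/2$-net for each row. For $C_2$ large, with probability at least $1-e^{-L}$, every row and head entry is within $\mathsf r$ of its initial value after each active update.

**Step 3: linearization.** Suppose the parameters at time $j$ are within these radii. For each neuron, the gate has changed on a set of $\mu$-measure at most $\mathsf r$. That neuron's block of $\Phi_j-\Phi_0$ has norm at most $C\sqrt{d/m}\,(\mathsf r+\mathbf 1\{\text{gate changed}\})$. Hence, for any bounded $\phi$,

$$
|\mathbb E_\nu[(\Phi_j-\Phi_0)\phi]|\le C\sqrt d\,\mathsf r\|\phi\|_\infty,\qquad\mathbb E_\nu|\Phi_j-\Phi_0|^2\le Cd\,\mathsf r.
$$

The linearization error of $U_{a,i}(w_i^\top x)_+$ has two parts. The product of the two increments contributes at most $\mathsf r^2\sqrt d$. A gate change contributes at most $\mathsf r\sqrt d$, and occurs only in the strip of Step 1. Since $\ell\ge d$ and $\sigma\le13$,

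$$
\|Q_j-\Phi_0^\top(\theta_j-\theta_0)\|_\infty\le C\sigma t^2\sqrt{d\ell/m}.
$$

**Step 4: the error recursion.** Along active updates, define

$$
\Delta_j=\theta_j-\theta_0-\eta\sum_{i\le j}\mathbb E_\nu[\Phi_0(f_i-q_{i-1})],\qquad\mathcal R_j=z_j-\Phi_0^\top\Delta_j.
$$

The kernel bound of Step 1 and the last bound of Step 3 give $\|\mathcal R_j\|_\infty\le C\sigma dt^2\sqrt{\ell/m}$.

Let $\zeta_j$ be the parameter increment minus its conditional mean on active updates, and zero otherwise. By Lemma B.2, that mean is $\eta\mathbb E_\nu[\Phi_{j-1}(f_j-Q_{j-1})]$. Therefore

$$
\Delta_j=(I-\eta\Sigma)\Delta_{j-1}+\zeta_j+\eta\mathbb E_\nu[(\Phi_{j-1}-\Phi_0)(f_j-Q_{j-1})]-\eta\mathbb E_\nu[\Phi_0\mathcal R_{j-1}].
$$

The bias, head and hidden diagonal blocks of $\Sigma$ have norms at most $1$, $1/2$ and $1/2$. Thus $0\preceq\eta\Sigma\preceq I$. For a unit vector $\mathbf a$, put $\mathbf a_i=(I-\eta\Sigma)^{j-i}\mathbf a$. Diagonalizing $\Sigma$ and summing a geometric series gives

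$$
|\mathbf a_i|\le1,\qquad\eta\sum_{i\le j}\mathbf a_i^\top\Sigma\,\mathbf a_i\le1.\tag{B.5}
$$

Unroll the recursion, and write $\mathcal M_j=\sum_{i\le j}(I-\eta\Sigma)^{j-i}\zeta_i$. Step 3 bounds the first expectation term. Cauchy–Schwarz and (B.5) bound the second. Together they give

$$
|\Delta_j-\mathcal M_j|\le Ct\sqrt d\,\mathsf r\sigma+\sqrt t\max_{i<j}\|\mathcal R_i\|_\infty\le C\sigma W/\sqrt d.
$$

Consequently, after each active update,

$$
\|z_j-\Phi_0^\top\mathcal M_j\|_\infty\le C\sigma W.\tag{B.6}
$$

**Step 5: the martingale.** Let $\mathbf a$ be an $\mathscr H_0$-measurable unit vector, and take $\phi_i=\mathbf a_i^\top\Phi_{i-1}$ on active updates. By (B.5) and Step 3,

$$
\eta\sum_{i\le j}\|\phi_i\|_2^2\le2+Ctd\,\mathsf r\le C.
$$

Lemma B.2 applies with $\mathsf v=C\sigma^2$ and $M=15B\sqrt d$. With probability at least $1-2e^{-y}$,

$$
|\mathbf a^\top\mathcal M_j|\le C\Big(\sigma\sqrt{\frac yN}+\frac{B\sqrt d\,y}N\Big).\tag{B.7}
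$$

There are at most $(m+1)^d$ initial gate patterns. For each pattern and action, the vectors $\Phi_0(x,a)$ lie in a subspace of dimension at most $d+1$. Apply (B.7) with $y=C\ell$ on a $1/2$-net of the unit sphere of each subspace. This gives $\|\Phi_0^\top\mathcal M_j\|_\infty\le C\mathcal E_\ell$, with failure probability at most $e^{-L}$.

For fixed $(x,a)$, integrating (B.7) gives $\mathbb E|\Phi_0(x,a)^\top\mathcal M_j|^L\le(C\mathcal E_L)^L$. By Fubini's theorem and Markov's inequality, $\|\Phi_0^\top\mathcal M_j\|_L\le C\mathcal E_L$, with failure probability at most $e^{-L}$.

**Step 6: closing the induction.** The total failure probability is at most $CKe^{-L}\le\delta/(HK)$. On the remaining event, (B.6) gives both claimed bounds after every active update. Since $C\mathcal E_\ell\le\sigma$, and by Step 2, the next update is active whenever it is admissible. The lemma follows by induction. ∎

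#### Proof of Lemma B.4

Omit the stage index. Write $x=yo+\sqrt{d-y^2}\,\xi$, with $\xi$ a uniform unit vector in $o^\perp$. The density of $y$ is proportional to $(d-y^2)^{(d-3)/2}$.

**Step 1: diagonalization.** Every trace-free symmetric matrix has an orthogonal decomposition $E=E^0+E^1+E^2$. Here $E^0$ is a multiple of $d\,oo^\top-I$, $E^1=ov^\top+vo^\top$ with $v\perp o$, and $E^2$ is trace-free with $E^2o=0$.

The form $x^\top E^ix$ is the product of a spherical harmonic of degree $i$ in $\xi$ and the factor

$$
\chi_0=y^2-1,\qquad\chi_1=y\sqrt{d-y^2},\qquad\chi_2=d-y^2,
$$

respectively. With $g_E=x^\top Ex/d$, orthogonality of the harmonics gives

$$
\mathbb E[g_Eg_{\widetilde E}\mid y]=s^2\sum_{i=0}^2\langle E^i,\widetilde E^i\rangle\frac{\chi_i^2}{\mathbb E\chi_i^2}.\tag{B.8}
$$

The bilinear form $\mathbb E[g_Eg_{\widetilde E}\operatorname{sign}(y^2-1)]$ therefore has eigenvalues

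$$
\kappa_i=s^2\,\frac{\mathbb E[\chi_i^2\operatorname{sign}(y^2-1)]}{\mathbb E\chi_i^2},\qquad i=0,1,2.
$$

In particular, $\kappa_0=\kappa\le s^2$ and $F(pe_1)=pe_1$ for $p\ge0$.

**Step 2: the eigenvalues.** Put

$$
\psi(y)=\Big(\frac{d-y^2}{d-1}\Big)^{(d+1)/2},\qquad I_-=\int_0^1\psi,\qquad I_+=\int_1^{\sqrt d}\psi.
$$

The density of $y$, weighted by $\chi_2^2$, is proportional to $\psi$. Weighted by $\chi_1^2$, it is proportional to $-y\psi'(y)$. The integrals of this function over $[0,1]$ and $[1,\sqrt d]$ are $I_--1$ and $I_++1$.

For $\chi_0$, use

$$
\big[y(d-y^2)^{(d-1)/2}\big]'=-d\,(y^2-1)(d-y^2)^{(d-3)/2}.
$$

On each of the two intervals, integration by parts has no boundary terms and gives

$$
\int(y^2-1)^2(d-y^2)^{(d-3)/2}\,dy=\frac2d\int y^2(d-y^2)^{(d-1)/2}\,dy.
$$

Hence

$$
\frac{\kappa_0}{s^2}=\frac{\kappa_1}{s^2}=\frac{I_+-I_-+2}{I_++I_-},\qquad\frac{\kappa_2}{s^2}=\frac{I_+-I_-}{I_++I_-}.
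$$

Thus $|\kappa_2|\le\kappa$ exactly when $I_--I_+\le1$.

**Step 3: dependence on dimension.** Put $k=d-1$ and $u=1-y^2$. Then

$$
2\,\partial_k\log\psi=\log\Big(1+\frac uk\Big)-\frac{(k+2)u}{k(k+u)}.
$$

For $u\in[0,1]$ this is nonpositive, by $\log(1+x)\le x$. For $u\in(-k,0)$ it is nonnegative, by $\log(1+x)\ge x/(1+x)$. So $I_-$ decreases with $d$, and $I_+$ increases.

It follows that $\kappa/s^2=1-2(I_--1)/(I_++I_-)$ increases with $d$. At $d=4$, the substitution $y=2\sin\vartheta$ gives

$$
\frac{I_--1}{I_++I_-}=\frac{\int_0^{\pi/6}\sin^2\vartheta\cos^4\vartheta\,d\vartheta}{\int_0^{\pi/2}\sin^2\vartheta\cos^4\vartheta\,d\vartheta}=\frac{\pi/96}{\pi/32}=\frac13.
$$

Thus $\kappa\ge s^2/3$ for all $d\ge4$. The Lipschitz claim follows from $|F(v)-F(v')|\le(s^2/\kappa)|v-v'|$.

At $d=10$, Taylor's theorem gives, for $u\in[0,1]$,

$$
(1-u)^{11/2}\le1-\tfrac{11}2u+\tfrac{99}8u^2-\tfrac{231}{16}u^3+\tfrac{1155}{128}u^4.
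$$

Integrating with $u=y^2/10$ yields $0.9^{11/2}I_-<0.8395$. Also,

$$
0.9^{11/2}(I_++I_-)=\sqrt{10}\int_0^{\pi/2}\cos^{12}\vartheta\,d\vartheta=\frac{231\pi\sqrt{10}}{2048}>1.1205.
$$

Therefore $0.9^{11/2}(I_--I_+)<0.5585<0.56<0.9^{11/2}$. By monotonicity, $|\kappa_2|\le\kappa$ for every $d\ge10$.

**Step 4: the remainder.** Let $d\ge10$. By homogeneity, take $p=1$. If $d|w|>1/2$, the Lipschitz bound suffices. Otherwise, use

$$
\big||a+b|-|a|-b\operatorname{sign}a\big|\le2|b|\,\mathbf 1\{|a|\le|b|\},\qquad a=e_1^\top g,\quad b=w^\top g.
$$

The linear part of $F(e_1+w)-e_1$ is $\kappa^{-1}\mathbb E[gg^\top\operatorname{sign}(y^2-1)]w$. This matrix is a compression of the form in Step 1, divided by $\kappa$, so the linear part has norm at most $|w|$.

The indicator can be nonzero only if $|y^2-1|\le d|w|$, which has probability at most $Cd|w|$. On that event, each ratio $\chi_i^2/\mathbb E\chi_i^2$ is at most $3$, because

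$$
\mathbb E\chi_0^2\ge1,\qquad\mathbb E\chi_1^2\ge d/2,\qquad\mathbb E\chi_2^2\ge(d-1)^2.
$$

Conditional Cauchy–Schwarz and (B.8) bound the remainder by $(2/\kappa)\cdot3s^2|w|\cdot Cd|w|\le C_1d|w|^2$. ∎

#### Proof of Lemma B.5

We have $\rho\ge c/(Dd^2)$. For any fixed $c'>0$, a sufficiently large constant in Condition 5.3 therefore gives

$$
\sqrt{dL/N}+W\le c'\alpha\rho,\qquad\sqrt{d\ell/N}\le s.
$$

Whenever $B\le\sigma/s$, it follows that $\mathcal E_L\le2c'\alpha\rho\sigma$ and $\mathcal E_\ell\le3c'\sqrt d\,\alpha\rho\sigma$. Since $\sqrt d\le1/s$, Lemma B.3 applies and its conclusion gives

$$
\|z_{h,k}\|_*\le\frac{\alpha\rho\sigma}{5s}.
$$

At stage $H$, every update is admissible with $B=\sigma=2\beta_H$. This proves the first claim.

For $h<H$, write $\tau=\tau_{h,k}$. The hypothesis gives $\|\widehat V_{h,j}\|_\infty\le2\tau$ and $\|\widehat V_{h,j}\|_2\le(1+\sqrt2)s\tau$ for $j\le k$. Transition densities are at most $9/8$, so

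$$
\mathbb E_{j-1}[(Y^\circ)^2\mid Z_1]\le\tfrac{17}4\|\widehat V_{h,j}\|_2^2\le25s^2\tau^2.
$$

These updates are admissible with $B=4\tau$ and $\sigma=5s\tau$. A union bound over the $HK$ pairs $(h,k)$ completes the proof. ∎

#### Proof of Lemma B.6

Write $x=\sqrt d\,G/|G|$, with $G$ standard Gaussian. Let $a_i$ be the eigenvalues of $E$, with $|a_1|$ largest. In an eigenbasis,

$$
Z:=G^\top EG=\sum_ia_i(G_i^2-1)=\frac{|G|^2}d\,x^\top Ex.
$$

The last two factors are independent. Jensen's and Bernstein's inequalities give $\|x^\top Ex\|_p\le\|Z\|_p\le Cp$.

For the second claim, we may assume $u\ge e^{-L}$. Since $\mathbb P\{|G|^2>CLd\}\le e^{-L}$, it suffices to bound $\mathbb P\{|Z|\le u'\}$ with $u'=CLu$. We may also assume $u'\le1/8$. Put $\gamma=\sqrt{1-a_1^2}$.

Suppose first that $\gamma\le c/L$. By Bernstein's inequality, $|\sum_{i\ge2}a_i(G_i^2-1)|\le1/8$ except with probability $2e^{-L}$. Given such a value of the sum, $|Z|\le u'$ confines $G_1^2$ to a subinterval of $[1/2,3/2]$ of length at most $4u'$. This has probability at most $Cu'$.

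Suppose instead that $\gamma>c/L$. Since $\sum_{i<j}a_i^2a_j^2\ge\gamma^2/2$,

$$
|\mathbb Ee^{\mathrm ivZ}|=\prod_i(1+4a_i^2v^2)^{-1/4}\le\min\{1,\gamma^{-1/2}|v|^{-1}\}.
$$

Esseen's inequality (Esseen, 1966) states that

$$
\mathbb P\{|Z|\le u'\}\le Cu'\int_{|v|\le1/u'}|\mathbb Ee^{\mathrm ivZ}|\,dv.
$$

The right side is at most $Cu'\gamma^{-1/2}(1+\log(1/u'))\le CL^{3/2}u'$. Both cases give the claim. ∎
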